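# An Efficient Sorting-and-Smoothing Estimator for Exchangeable Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Airoldi estimate a graphon by sorting nodes by degree and smoothing the sorted graph. For Lipschitz graphons with a bi-Lipschitz degree function and a sparse gradient, they bound the mean squared error by $O(\log n/n)$. We remove the sparsity assumption and replace monotone degrees by a condition that holds on an open dense set of $C^1$ graphons. On this larger class, a polynomial-time estimator has error $O(1/n)$ uniformly and $o(1/n)$ at every graphon. Under smoothness $1<\alpha\le2$ its error is $O(n^{-2\alpha/(\alpha+1)})$, which is optimal even if the latent positions are observed. As an estimator of the graphon function, it is asymptotically Gaussian and attains the exact local minimax constant.

**Keywords:** graphon, exchangeable random graph, seriation, minimax rate, asymptotic efficiency.

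## 1. Introduction

A graphon describes a network without committing to a parametric family. Estimating it resembles bivariate regression, except that the design points are hidden. This paper asks how much accuracy is lost by not seeing them.

### 1.1. Non-parametric estimation from a sorted graph

Theorem 3 of Chan and Airoldi (2014) concerns a graphon $w$ such that

- (i) $w$ is Lipschitz;
- (ii) the degree function $g(u)=\int_0^1w(u,v)\,dv$ is bi-Lipschitz;
- (iii) the histogram of $w$ has a sparse gradient.

It states that their sorting-and-smoothing (SAS) estimator has mean squared error (MSE) $O(\log n/n)$. The target in their proof is the matrix of edge probabilities with the nodes in their latent order.

Degree sorting misplaces a typical node by about $\sqrt n$ ranks, which suggests that an MSE of order $1/n$ is unavoidable. However, a sorting error is a permutation, so displacements to the left and to the right must balance. We show that smoothing cancels them to first order.

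### 1.2. Related work

The relevant literature falls into two groups.

The first group imposes no order structure. For the labelled probability matrix of an $\alpha$-smooth graphon, Gao, Lu and Zhou (2015) showed that the minimax rate is $\log n/n$ for every $\alpha\ge1$. Klopp, Tsybakov and Verzelen (2017) obtained the same upper bound for the graphon up to relabelling. Both use least squares over all partitions. In polynomial time, singular value thresholding attains $n^{-2\alpha/(2\alpha+1)}$ (Xu, 2018), and neighbourhood smoothing attains $\sqrt{\log n/n}$ for Lipschitz graphons (Zhang, Levina and Zhu, 2017).

The second group recovers an order. Borgs et al. (2021) proved consistency of degree sorting without Lipschitz conditions. Sogan and Rebafka (2026a, b) extended degree sorting to several networks and studied identification by rooted motifs. For bi-Lipschitz Robinson matrices, whose entries decrease away from the diagonal, Issartel, Giraud and Verzelen (2024) recover the order with the optimal maximum error $\sqrt{\log n/n}$. For certain Robinson graphons with $\alpha<1$, Janssen, Lin and Smith (2026) attain $n^{-2\alpha/(\alpha+1)+\epsilon}$ in polynomial time.

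For blockmodels, Bickel et al. (2013) showed that hiding the labels costs nothing asymptotically. We know of no such result for a non-parametric canonical graphon, and of no earlier MSE bound below $1/n$ under (i) and (ii).

### 1.3. Contributions

We drop (iii) and weaken (i) and (ii) to a condition that allows constant or non-monotone degrees and requires no Robinson structure (Section 2). For the estimator of Section 3, we prove the following in Section 4.

1. The MSE is $O(1/n)$ uniformly and $o(1/n)$ at each graphon.
2. For smoothness $1\le\alpha\le2$, the MSE has the minimax order $n^{-2\alpha/(\alpha+1)}$. For $C^2$ graphons this is $n^{-4/3}$.
3. The error in estimating the function $w$ has a Gaussian limit at rate $\sqrt n$, and its second moment is the local asymptotic minimax risk.

These bounds do not contradict Gao, Lu and Zhou, whose class is larger and whose loss requires locating each labelled node.

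## 2. Graphons and identifiability

This section fixes the errors to be studied and the class of graphons.

### 2.1. The model and two measures of error

Let $w:[0,1]^2\to[0,1]$ be symmetric and continuous, and let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$. Given these, $G_{ij}=G_{ji}\sim\mathrm{Bernoulli}(w(U_i,U_j))$ independently for $i<j$. Only $G$ is observed.

We write $\|\cdot\|$ for the $L^2$ norm of a function and the Euclidean norm of a vector. An $m\times m$ matrix $P$ is identified with a step function on $[0,1]^2$, so $\|P\|=\|P\|_F/m$. For $1\le\alpha\le2$, the norm $\|f\|_{C^\alpha}$ bounds $f$, $\nabla f$, and the $(\alpha-1)$-Hölder constant of $\nabla f$.

A graphon and its reflection $w^\dagger(u,v)=w(1-u,1-v)$ generate the same model, so we put $\ell(f,h)=\min(\|f-h\|,\|f^\dagger-h\|)$. Let $w^*_{ij}=w(U_{(i)},U_{(j)})$ be the oracle-sorted probability matrix. Define
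$$\mathrm{MSE}=\mathbb E\,\ell(\hat w,w^*)^2,\qquad \mathrm{MISE}=\mathbb E\,\ell(\hat w,w)^2 .$$
Up to reflection, the first is the error of Chan and Airoldi (see the proof of their Lemma 3). Averaging $\hat w$ over the $n^2$ cells turns it into a matrix without increasing this error. When $g$ is increasing, as in their paper, our bounds will hold without the reflection.

### 2.2. Identifiability without monotone degrees

Let $Wh(v)=\int w(v,z)h(z)\,dz$. For $h=w(u,\cdot)-w(u',\cdot)$, set
$$d_w(u,u')^2=\Big(\int h\Big)^2+\|Wh\|^2 .$$
The first term compares degrees and the second compares numbers of common neighbours. The second is a version of the similarity distance of Lovász and Szegedy (2010).

**Condition 1.** For all $u,u'\in[0,1]$,
$$\|w(u,\cdot)-w(u',\cdot)\|\le L_1|u-u'|,\qquad d_w(u,u')\ge L_2|u-u'| .$$

Here $L_1,L_2>0$, and $\mathcal W=\mathcal W(L_1,L_2)$ denotes the resulting class. Assumptions (i) and (ii) imply Condition 1, since $\int h=g(u)-g(u')$. The first inequality places $w$ in the Sobolev space $H^1$, with $\|\nabla w\|\le M:=\sqrt2L_1$.

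**Proposition 1.** Suppose the first inequality of Condition 1 holds.

(a) The second holds for some $L_2>0$ if and only if there are $\phi_1,\dots,\phi_p\in L^2$ and $c>0$ such that, for all $u,u'$,
$$\max_l|\langle w(u,\cdot)-w(u',\cdot),\phi_l\rangle|\ge c|u-u'| .$$

(b) It holds if $u\mapsto w(u,\cdot)$ is an injective $C^1$ curve in $L^2$ with nowhere vanishing derivative.

(c) The graphons satisfying Condition 1 for some $L_1,L_2$ are open and dense among $C^1$ graphons.

Assumption (ii) corresponds to $p=1$ and $\phi_1=1$. The algorithm does not need to know the weights $\phi_l$.

## 3. Proposed algorithm

Like SAS, the algorithm first sorts and then smooths. Let $m=\lfloor n/4\rfloor$ and $r=m^{-1/2}$. Fix disjoint groups $V_1,\dots,V_4$ of $m$ nodes, indexed modulo 4. Their roles rotate, as in the sample splitting of Schick (1986).

### 3.1. Stage 1: Sorting

For $a=1,\dots,4$, order $S=V_a\cup V_{a+1}$ using the reference groups $R=V_{a+2}$ and $R'=V_{a+3}$. Ties are broken by node index.

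1. **Features.** For $i\in S$, compute
$$Z_i=\frac1m\sum_{l\in R}G_{il}b_l,\qquad b_l=\big(1,(rG_{lk})_{k\in R'}\big)\in\mathbb R^{1+m}.$$
2. **Anchors.** Let $\rho_i$ be the radius of the smallest closed ball about $Z_i$ that contains $Z_j$ for at least $\sqrt m$ nodes $j$. Let $\pi(i)$ minimize $\rho_j^2/r+\|Z_i-Z_j\|$ over $j\in S$. The nodes in $\pi(S)$ are called anchors.
3. **Paths.** Join every two anchors $p,q$ by an edge of length $r+\|Z_p-Z_q\|^2/r$, and let $D$ be the shortest-path distance. Take $(o,o')$ maximizing $D$, and sort $S$ by $D(o,\pi(i))$.
4. **Orientation.** For $a=1$, reverse the order if the ranks within $V_1$ are negatively correlated with the first coordinates of the $Z_i$. For $a>1$, reverse it if the ranks within $V_a$ are negatively correlated with those of order $a-1$.

Common neighbours are also used by Zhang, Levina and Zhu (2017) and Janssen and Smith (2022). Step 2 combines the nearest-neighbour radii of Chaudhuri and Dasgupta (2010) with the device behind Ekeland's variational principle. Step 3 follows the geodesic approach of Whiteley, Gray and Rubin-Delanchy (2021), with squared lengths as in the Fermat distance (Groisman, Jonckheere and Sapienza, 2022).

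### 3.2. Stage 2: Smoothing

Let $\hat A^a$ be the block $(G_{ij})_{i\in V_a,\,j\in V_{a+1}}$, with rows and columns arranged by order $a$. Put
$$Y=\frac18\sum_{a=1}^4\big(\hat A^a+(\hat A^a)^\top\big).$$

Let $\mathcal S_j$ be the space of continuous functions that are bilinear on each dyadic square of side $2^{-j}$. Let $\Pi_j$ be the $L^2$ projection onto $\mathcal S_j$, and let $\Lambda_j=\Pi_j-\Pi_{j-1}$ with $\Pi_{-1}=0$. For $J=\lceil\frac12\log_2n\rceil$ and a constant $\lambda>0$, define
$$\mathcal T(Y)=\sum_{j=0}^J\Big(1-\frac{\lambda_j}{\|\Lambda_jY\|}\Big)_+\Lambda_jY,\qquad \lambda_j=\frac{\lambda2^j}{n}.$$
This is block thresholding (cf. Cai, 1999) with one block per level. The estimate $\hat w$ is $\mathcal T(Y)$ clipped to $[0,1]$.

### 3.3. Complexity

Sorting takes $O(n^3)$ operations and smoothing takes $O(n^2)$. Under (ii), Steps 2 and 3 may be replaced by sorting on the first coordinate of $Z_i$. All the guarantees below then persist, and the total cost is $O(n^2)$.

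## 4. Theoretical properties of the algorithm

We analyze each step and then combine the results. Unless stated otherwise, $c$ and $C$ depend only on $L_1,L_2$ and, once smoothing is involved, on $\lambda$. Proofs are in Appendix B.

### 4.1. Accuracy of the sorting

We measure a permutation $\tau$ of $\{1,\dots,m\}$ by its congestion, a notion borrowed from the canonical paths of Diaconis and Stroock (1991):
$$\kappa(\tau)=\max_s\sum_p|p-\tau(p)|\,\mathbf 1\{\min(p,\tau(p))\le s<\max(p,\tau(p))\}.$$
Order $a$ defines permutations $\tau_a$ and $\tau_a'$, which map estimated ranks to true ranks within $V_a$ and $V_{a+1}$ respectively. Put $\vartheta(w)=\int(u-\frac12)g(u)\,du$.

**Lemma 1 (Sorting).** Let $w\in\mathcal W$. There is an event $\Omega$ of probability at least $1-Cn^{-2}$ on which, after reversing all four orders or none, all eight permutations have congestion at most $Cm$. If $\vartheta(w)\ge\vartheta_0>0$, no reversal is needed, with $C$ depending also on $\vartheta_0$.

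If $g$ increases with slope at least $L_2$, then $\vartheta(w)\ge L_2/12$.

### 4.2. Effect of the sorting error

Let $\mathcal E(P)^2$ be the sum of the squared differences between horizontally or vertically adjacent entries of $P$.

**Lemma 2 (Cancellation).** Let $P'_{pq}=P_{\tau(p)\tau'(q)}$, where $\kappa(\tau),\kappa(\tau')\le\kappa$. Then
$$\|P'-P\|\le\frac{\sqrt{2\kappa}}m\,\mathcal E(P),\qquad \|\Pi_j(P'-P)\|\le\frac{C2^j\kappa}{m^2}\,\mathcal E(P).$$

With $\kappa=O(m)$ and $\mathcal E(P)=O(1)$, the sorting error has size $n^{-1/2}$ before smoothing. At resolution $2^j$ it has size only $2^j/n$, the same as the Bernoulli noise.

### 4.3. Effect of sampling the positions

For a symmetric continuous $f\in H^1$, let $P^a[f]$ be the matrix $(f(U_i,U_j))_{i\in V_a,\,j\in V_{a+1}}$ in the true order. Let $\bar f=\frac18\sum_a(P^a[f]+P^a[f]^\top)$, and define $f^*$ in the same way as $w^*$. Set
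$$\Psi_f(x)(u,v)=\partial_1f(u,v)\,(u-\mathbf 1\{x\le u\})+\partial_2f(u,v)\,(v-\mathbf 1\{x\le v\}).$$
Then $\bar\Psi_f=n^{-1}\sum_i\Psi_f(U_i)$ is an average of i.i.d. centred elements of $L^2$.

**Lemma 3 (Sampling).** Let $\tilde f$ denote either $\bar f$ or $f^*$.

(a) We have $\mathbb E\,\mathcal E(P^a[f])^2\le2\|\nabla f\|^2$ and $\mathbb E\|\tilde f-f\|^2+\mathbb E\|\bar\Psi_f\|^2\le C\|\nabla f\|^2/n$.

(b) If $\|f\|_{C^\alpha}\le K$ with $1<\alpha\le2$, then for some $C'=C'(K,\alpha)$,
$$\mathbb P\big(\mathcal E(P^a[f])^2>2\|\nabla f\|^2+1\big)\le C'n^{-2},$$
$$\mathbb E\|\tilde f-f-\bar\Psi_f\|^2\le C'\big(n^{-\alpha}+(\log n/n)^{3/2}\big).$$

### 4.4. Accuracy of the smoothing

**Lemma 4 (Thresholding).** For $F,N,H\in L^2$ and $0\le k\le J$,
$$\|\mathcal T(F+N+H)-F\|\le\|H\|+\Big(\sum_{j\le J}(\|\Lambda_jN\|-\lambda_j)_+^2\Big)^{1/2}+\|F-\Pi_kF\|+4\lambda_k .$$

### 4.5. Overall accuracy

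For a standard Brownian bridge $B$, let
$$\mathbb G_w(u,v)=\partial_1w(u,v)B(u)+\partial_2w(u,v)B(v).$$
Its second moment is
$$\Sigma(w)=\mathbb E\|\mathbb G_w\|^2=2\iint u(1-u)(\partial_1w)^2+2\iint(u\wedge v-uv)\,\partial_1w\,\partial_2w .$$

**Theorem 1.** There is $\lambda_*=\lambda_*(L_1,L_2)$ such that the following holds for every fixed $\lambda\ge\lambda_*$. Let $\hat w^\circ$ be $\hat w^\dagger$ when Lemma 1 calls for reversal, and $\hat w$ otherwise.

(a) Uniformly over $w\in\mathcal W$,
$$\mathrm{MSE}+\mathrm{MISE}\le\mathbb E\|\hat w^\circ-w^*\|^2+\mathbb E\|\hat w^\circ-w\|^2\le C/n .$$

(b) Let the graph of size $n$ be drawn from $w_n\in\mathcal W$, where $w_n\to w\in\mathcal W$ in $H^1$ (for instance $w_n=w$). Then
$$n\,\mathbb E\|\hat w^\circ-w_n^*\|^2\to0,\qquad n\,\mathbb E\|\hat w^\circ-w_n\|^2\to\Sigma(w),$$
and $\sqrt n(\hat w^\circ-w_n)$ converges in law to $\mathbb G_w$ in $L^2$.

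(c) Let $1<\alpha\le2$. Uniformly over $w\in\mathcal W$ with $\|w\|_{C^\alpha}\le K$,
$$\mathrm{MSE}\le\mathbb E\|\hat w^\circ-w^*\|^2\le C'n^{-2\alpha/(\alpha+1)},$$
where $C'$ depends also on $K$ and $\alpha$.

For graphons with $\vartheta\ge\vartheta_0>0$, these statements hold with $\hat w^\circ=\hat w$ and constants depending also on $\vartheta_0$.

The estimator does not use $\alpha$ or $K$. Part (a) also shows that a graphon in $\mathcal W$ is identifiable within $\mathcal W$ up to reflection.

The labelled probabilities can be estimated too. Rank each node of $V_a$ within $V_a$ by order $a$. Let $\hat p_{ij}$ be the mean of $\hat w$ over the cell of the $m\times m$ grid indexed by the ranks of $i$ and $j$. For the at most three unused nodes, put $\hat p_{ij}=0$.

**Corollary 1.** If $w\in\mathcal W$ is $L$-Lipschitz, then $n^{-2}\sum_{i,j}\mathbb E(\hat p_{ij}-w(U_i,U_j))^2\le C(1+L^2)/n$.

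### 4.6. Optimality

**Theorem 2.** (a) Let $w\in\mathcal W(L_1',L_2')$ with $L_1'<L_1$ and $L_2'>L_2$. Let $\mathcal N_\epsilon=\{w'\in\mathcal W:\|w'-w\|_{H^1}<\epsilon\}$. Then
$$\lim_{\epsilon\downarrow0}\liminf_{n}\,\inf_{\tilde w}\sup_{\mathcal N_\epsilon}n\,\mathrm{MISE}(\tilde w)=\lim_{\epsilon\downarrow0}\limsup_n\,\sup_{\mathcal N_\epsilon}n\,\mathrm{MISE}(\hat w)=\Sigma(w),$$
where the infimum is over all estimators.

(b) Let $1\le\alpha\le2$, $\epsilon>0$ and $w_0=(1+u+v)/4$. Consider the graphons that have the degree function of $w_0$ and satisfy $\|w-w_0\|_{C^\alpha}\le\epsilon$. For large $n$, every estimator has maximal MSE at least $c(\epsilon,\alpha)\,n^{-2\alpha/(\alpha+1)}$ over this set, even if it is given $U_1,\dots,U_n$.

For small $\epsilon$, the graphons in (b) satisfy (i) and (ii) and lie in $\mathcal W(1,1/4)$.

## 5. Examples

Each graphon below satisfies Condition 1 by Proposition 1(b).

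| $w(u,v)$ | degree function | MSE | $\Sigma(w)$ |
|---|---|---|---|
| $uv$ | increasing | $O(n^{-4/3})$ | $7/45$ |
| $(u+v)/2$ | increasing | $O(n^{-4/3})$ | $1/8$ |
| $\frac12+(u-\frac12)(v-\frac12)$ | constant | $O(n^{-4/3})$ | $11/360$ |
| $\lvert u-v\rvert$ | not monotone | $o(1/n)$ | $1/6$ |

The last is test graphon 6 of Chan and Airoldi. The error they report for SAS on it is about $0.04$ at both $n=200$ and $n=1000$.

## 6. Conclusion

Under Condition 1, hiding the latent positions does not change the minimax rate for the sorted probability matrix when $1\le\alpha\le2$. For the graphon function, the only first-order error comes from sampling the positions, and no estimator can reduce it in the local minimax sense. We have not treated sparse graphs, the optimal MSE for $\alpha>2$, or a data-driven choice of $\lambda$.

## Appendix A. Standard tools

Besides the inequalities of Hoeffding, Bernstein and McDiarmid and the central limit theorem in Hilbert space, we use the following facts.

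**(A1) Splines** (Brenner and Scott, 2008, Ch. 4). For $\phi\in\mathcal S_j$, $\|\nabla\phi\|\le C2^j\|\phi\|$. For $f\in H^1$, $\|f-\Pi_jf\|\le C2^{-j}\|\nabla f\|$. On a dyadic square where $f$ has Hölder smoothness $\beta\in(0,2]$ with constant $K$, bilinear interpolation has error at most $CK2^{-j\beta}$.

**(A2) Convex Poincaré inequality** (Boucheron, Lugosi and Massart, 2013, Ch. 3). A convex $L$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $L^2$.

**(A3) Dvoretzky–Kiefer–Wolfowitz inequality.** The empirical distribution function $F$ of $N$ uniform points satisfies $\mathbb P(\|F-\mathrm{id}\|_\infty>t)\le2e^{-2Nt^2}$. The empirical quantile function $Q$ has $\|Q-\mathrm{id}\|_\infty=\|F-\mathrm{id}\|_\infty$.

**(A4) Local asymptotic minimax theorem** (van der Vaart, 1998, Thm 8.11). Let an i.i.d. model be differentiable in quadratic mean at $\theta=0$, with identity Fisher information. Let a finite-dimensional parameter $\psi(\theta)$ have derivative $\dot\psi$ at $0$. Then for every estimator sequence, the lower limit of $n$ times its maximal quadratic risk over any neighbourhood of $0$ is at least $\|\dot\psi\|_F^2$.

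**(A5) Assouad's lemma** (Tsybakov, 2009, §2.7). Suppose laws indexed by $\omega\in\{0,1\}^N$ have Kullback–Leibler divergence at most $1/2$ between neighbours. Then under the uniform prior, every estimator of $\omega$ has mean Hamming error at least $N/4$.

## Appendix B. Proofs

We may assume that $n$ is large, by enlarging constants.

### B.1. Proof of Proposition 1

(a) The set $\mathcal D$ of quotients $(w(u,\cdot)-w(u',\cdot))/(u-u')$ is bounded in $L^2$. The weights $\phi_l$ exist exactly when $0$ is outside the weak closure of $\mathcal D$.

If $0$ is in that closure, a sequence in $\mathcal D$ tends weakly to $0$. Since $W$ is compact, $(\int h)^2+\|Wh\|^2$ tends to $0$ along it, so no $L_2$ exists.

Conversely, suppose this quantity tends to $0$ along a sequence in $\mathcal D$, and let $h$ be a weak limit point. Then the continuous function $Wh(u)=\langle w(u,\cdot),h\rangle$ vanishes. So $h$ is orthogonal to $\mathcal D$, hence to itself, and $h=0$.

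(b) The quotient extends to a continuous, nowhere zero map from $[0,1]^2$ to $L^2$. Its image is compact, hence weakly closed.

(c) The inequality in (a) survives small $C^1$ perturbations, which gives openness. For density, approximate $w$ by a symmetric polynomial $f$ with values in $(0,1)$. Take a Legendre polynomial $\phi$ of degree above $\max(\deg f,1)$, and let $w_\epsilon=f+\epsilon(u\phi(v)+\phi(u)v)$. Then $\langle w_\epsilon(u,\cdot),\phi\rangle=\epsilon\|\phi\|^2u$, so (a) applies. ∎

### B.2. Proof of Lemma 1

Fix $a$. For $i\in S$ put
$$\mu_i=\frac1m\sum_{l\in R}w(U_i,U_l)b_l,\qquad \xi_i=\|Z_i-\mu_i\|,\qquad \eta_i=1+\xi_i/r .$$
Call $i$ *clean* if $\xi_i\le2r$.

**Step 1: three events.** We claim that the following hold with probability $1-O(m^{-2})$.

- (E1) $c|U_i-U_j|-r\le\|\mu_i-\mu_j\|\le C|U_i-U_j|+r$ for all $i,j\in S$.
- (E2) Every subinterval of $[0,1]$ of length $8r$ contains the positions of at least $\sqrt m$ clean nodes from each of $V_a$ and $V_{a+1}$.
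- (E3) $\sum_{i\in S:\,U_i\in I}\eta_i^3\le Cm|I|$ for every interval $I$ with $|I|\ge r$.

For (E1), condition on $U_i,U_j$. Let $\delta=|U_i-U_j|$ and $h=w(U_i,\cdot)-w(U_j,\cdot)$. Then $\mu_i-\mu_j=(x_0,(rx_k)_{k\in R'})$, where
$$x_0=\frac1m\sum_{l\in R}h(U_l),\qquad x_k=\frac1m\sum_{l\in R}h(U_l)G_{lk}.$$
Given $U_k$, these are averages of i.i.d. terms bounded by $1$, with variance at most $L_1^2\delta^2$. Their means are $\int h$ and $Wh(U_k)$. By Bernstein's inequality, all deviations are at most $C(\delta\sqrt{\log m/m}+\log m/m)$ with probability $1-O(m^{-4})$.

Since $|Wh|\le L_1\delta$, Hoeffding's inequality puts $m^{-1}\sum_kWh(U_k)^2$ within $C\delta^2\sqrt{\log m/m}$ of $\|Wh\|^2$ with the same probability. Hence
$$\big|\,\|\mu_i-\mu_j\|-d_w(U_i,U_j)\big|\le C\delta(\log m/m)^{1/4}+C\log m/m .$$
As $L_2\delta\le d_w\le\sqrt2L_1\delta$, a union bound gives (E1).

Next condition on the positions in $R\cup R'$ and the edges between $R$ and $R'$. The pairs $(U_i,\xi_i)$ are then i.i.d., with $U_i$ uniform. Since $\|b_l\|^2\le2$, we have $\mathbb E(\xi_i\mid U_i)\le r$, and McDiarmid's inequality gives
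$$\mathbb P(\xi_i>(1+t)r\mid U_i)\le e^{-t^2}.$$
A grid interval of length $4r$ therefore contains on average at least $2.5\sqrt m$ clean nodes of each group. Bernstein's inequality gives (E2).

For (E3) it suffices to treat grid intervals of length $r$. With the required probability, all $\eta_i\le\log m$. The terms $\min(\eta_i,\log m)^3\mathbf 1\{U_i\in I\}$ have mean at most $Cr$, and Bernstein's inequality applies again.

Work on these events from now on. For each constant $A\ge1$ and every $x$,
$$\sum_{j\in S}\eta_j\mathbf 1\{|U_j-x|\le Ar\eta_j\}\le CA^2\sqrt m. \tag{1}$$
Indeed, a term with $qr\le|U_j-x|<(q+1)r$ is at most $\eta_j^3\min(1,A^2/q^2)$. Apply (E3) and sum over $q\ge0$.

**Step 2: anchors are accurate.** Let $e_i=\min_{j\in S}\|Z_i-\mu_j\|$, so $e_i\le\xi_i$. Let $i^*$ attain the minimum and put $t_i=U_{i^*}$. We first show that
$$e_i\le2\rho_i+Cr. \tag{2}$$
Suppose $e_i>2\rho_i$. At least $\sqrt m$ nodes $j$ have $\|Z_j-Z_i\|\le\rho_i$, and each satisfies $\xi_j\ge\frac12\|Z_i-\mu_j\|\ge e_i/2$. Thus $\|\mu_j-\mu_{i^*}\|\le4\xi_j$, and (E1) gives $|U_j-t_i|\le Cr\eta_j$. By (1), $\sqrt m\,e_i/(2r)\le C\sqrt m$, which proves (2).

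By (E1) and (E2), clean nodes have $\rho_j\le Cr$. Taking a clean $j$ with $|U_j-t_i|\le8r$ shows that
$$\min_j\{\rho_j^2/r+\|Z_i-Z_j\|\}\le e_i+Cr. \tag{3}$$
For an anchor $p=\pi(i)$, minimality and the triangle inequality give $\rho_p^2/r\le\rho_j^2/r+\|Z_p-Z_j\|$ for all $j$. Applying (3) and (2) at $p$ yields $\rho_p^2/r\le2\rho_p+Cr$. Hence $\rho_p\le Cr$ and $e_p\le Cr$.

By (3) again, $\|\mu_i-\mu_{p^*}\|\le2\xi_i+Cr$. Therefore
$$|U_i-t_{\pi(i)}|\le Cr\eta_i. \tag{4}$$
Applied to clean nodes, (4) shows that every point of $[0,1]$ is within $Cr$ of $t_p$ for some anchor $p$.

**Step 3: shortest paths order the anchors.** By (E1) and Step 2, the edge $pq$ has length comparable to $(r+|t_p-t_q|)^2/r$. Consequently
$$c|t_p-t_q|\le D(p,q)\le C(r+|t_p-t_q|), \tag{5}$$
where the upper bound uses a path of $O(1+|t_p-t_q|/r)$ steps of size $O(r)$.

An edge $pq$ on a shortest path has length $D(p,q)$, so (5) forces $|t_p-t_q|\le Cr$. Suppose now that $t_p$ lies between $t_q$ and $t_{q'}$. A shortest path from $q$ to $q'$ must then visit an anchor $p'$ with $|t_{p'}-t_p|\le Cr$. Hence
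$$D(q,q')\ge D(q,p)+c|t_{q'}-t_p|-Cr. \tag{6}$$

Reflect the latent interval if necessary, so that $t_o\le t_{o'}$. Apply (6) with $q=o'$, $p=o$, and $q'$ the anchor with the smallest $t$. Maximality of $D(o,o')$ gives $t_o\le Cr$.

It follows that $D(o,q)>D(o,p)$ whenever $t_q-t_p$ exceeds a large constant times $r$. For $t_p\ge t_o$ this is (6), and for $t_p<t_o$ it is (5). By (4), every wrongly ordered pair of nodes satisfies
$$|U_i-U_j|\le Cr\max(\eta_i,\eta_j). \tag{7}$$
For the degree sort of Section 3.3, (7) follows directly from (ii) and the bound on $x_0$.

**Step 4: congestion.** The rank error of node $i$ is at most the number of wrongly ordered pairs containing it. By (7), this number is at most $C\sqrt m\,\eta_i$: use (E3) for partners with $\eta_j\le\eta_i$, and (1) for the others.

Let $x$ be the $s$th smallest position in the group of $i$. If $i$ contributes to the cut $s$, its true rank is within $C\sqrt m\,\eta_i$ of $s$. Then (E2) gives $|U_i-x|\le Cr\eta_i$. By (1), the congestion is at most $C\sqrt m\cdot C\sqrt m$.

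**Step 5: orientation.** Summing over cuts gives $\sum_p(p-\tau(p))^2\le m\kappa(\tau)\le Cm^2$. A centred rank vector has squared norm of order $m^3$. So each correlation between two rank vectors in the orientation step is $\pm1+o(1)$, with the plus sign exactly when their orientations agree. All four orders thus end with the same orientation.

Finally, in the true orientation consider the sample covariance on $V_1$ between the rank divided by $m$ and the first coordinate of $Z_i$. By the preceding bound, (A3) and Hoeffding's inequality, these variables may be replaced by $U_i$ and $g(U_i)$ with error $o(1)$. By Hoeffding's inequality again, the covariance is within $\vartheta_0/2$ of $\vartheta(w)$, all with probability $1-O(n^{-2})$. If $\vartheta(w)\ge\vartheta_0$, the true orientation is therefore selected. ∎

### B.3. Proof of Lemma 2

For a vector $y$, let $(Ty)_p=y_{\tau(p)}$ and $(\nabla y)_s=y_{s+1}-y_s$. Write $y_{\tau(p)}-y_p$ as a sum of increments, apply Cauchy–Schwarz, and sum over $p$. This gives
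$$\|(T-I)y\|^2\le\kappa\|\nabla y\|^2. \tag{8}$$

Summing by parts in both $x$ and $y$ gives a discrete form of Hoeffding's covariance identity:
$$\langle x,(T-I)y\rangle=-\sum_{s,t<m}\Gamma_{st}(\nabla x)_s(\nabla y)_t,\qquad \Gamma_{st}=\min(s,t)-\#\{p\le s:\tau(p)\le t\}\ge0 .$$
The row sums of $\Gamma$ are
$$\sum_t\Gamma_{st}=\sum_{p\le s}(\tau(p)-s)_++\sum_{p>s}(s-\tau(p))_+\le\kappa .$$
The column sums obey the same bound, because $\kappa(\tau^{-1})=\kappa(\tau)$. Thus $\Gamma$ has operator norm at most $\kappa$, and
$$|\langle x,(T-I)y\rangle|\le\kappa\|\nabla x\|\,\|\nabla y\|. \tag{9}$$

Define $T'$ from $\tau'$. The first claim follows from (8) and $P'-P=(T-I)PT'^\top+P(T'-I)^\top$. For the second, write
$$P'-P=(T-I)P+P(T'-I)^\top+(T-I)P(T'-I)^\top$$
and pair with a matrix $X$. Use (9) on the first two terms. The third equals $\langle X(T'-I),(T-I)P\rangle_F$, and we use (8) on both factors. Altogether,
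$$|\langle X,P'-P\rangle_F|\le2\kappa\,\mathcal E(X)\mathcal E(P).$$

Let $X$ be the matrix of cell averages of $\phi\in\mathcal S_j$. Jensen's inequality and the translation bound for $H^1$ functions give $\mathcal E(X)\le\|\nabla\phi\|$, which is at most $C2^j\|\phi\|$ by (A1). Also $\langle\phi,P'-P\rangle=m^{-2}\langle X,P'-P\rangle_F$. Take the supremum over $\|\phi\|=1$. ∎

### B.4. Proof of Lemma 3

(a) The function $f$ is absolutely continuous on almost every line parallel to an axis. Let $\Delta(x)$ be the length of the spacing of the positions in $V_a$ that contains $x$. Then $\mathbb E\Delta(x)\le2/(m+1)$. By Cauchy–Schwarz, differences in the first index contribute at most
$$\sum_{j\in V_{a+1}}\int\Delta(x)\,\partial_1f(x,U_j)^2\,dx$$
to $\mathcal E(P^a[f])^2$. This has mean at most $2\|\partial_1f\|^2$. The second index is symmetric.

Both $P^a[f]$ and $f^*$ have the form $f(Q(u),Q'(v))$ for empirical quantile functions $Q,Q'$. Let $\delta=\|Q-\mathrm{id}\|_\infty$ and $\delta'=\|Q'-\mathrm{id}\|_\infty$. For absolutely continuous $\psi$, Cauchy–Schwarz and Fubini give $\|\psi\circ Q-\psi\|^2\le2\delta^2\|\psi'\|^2$. Changing one argument at a time,
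$$\|f(Q,Q')-f\|^2\le4\delta^2\operatorname{avg}_j\|\partial_1f(\cdot,U_j)\|^2+4\delta'^2\|\partial_2f\|^2,$$
where the average is over the sample defining $Q'$.

Changing one sample point changes $\delta$ by $O(1/n)$. So (A3) gives $\mathbb E(\delta^2\mid U_j)\le C/n$ and $\mathbb E\delta'^2\le C/n$. This bounds $\mathbb E\|\tilde f-f\|^2$. The bound on $\bar\Psi_f$ follows from independence.

(b) Let $\Delta_p$ be the $p$th spacing in $V_a$, and let $a_p=m^{-1}\sum_q\partial_1f(p/m,q/m)^2$. Then $m^{-1}\sum_pa_p=\|\partial_1f\|^2+o(1)$. By (A3) we may assume $\delta,\delta'\le m^{-1/4}$. By the mean value theorem, differences in the first index then contribute $\sum_pm\Delta_p^2(a_p+o(1))$. These $o(1)$ terms depend only on $K$ and $\alpha$.

Represent $\Delta_p=E_p/\sum_{l=0}^mE_l$ with i.i.d. standard exponentials. By a fourth-moment bound, the averages of $E_p$, $E_p^2$ and $a_pE_p^2$ are within any fixed distance of their means, except with probability $O(m^{-2})$. Since $\mathbb EE_p^2=2$, the contribution is then at most $2\|\partial_1f\|^2+\frac12$. Adding the second index proves the first claim.

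For the second claim we use the argument of Bahadur (1966). For a sample of size $N\in\{m,n\}$,
$$Q(u)-u=-(F-\mathrm{id})(Q(u))+O(1/N).$$
With probability $1-O(n^{-2})$ we have $\delta\le\sqrt{\log N/N}$. With the same probability, $F-\mathrm{id}$ oscillates by at most $C(\log N/N)^{3/4}$ on intervals of that length, by Bernstein's inequality on a grid of mesh $1/N$. Hence, uniformly in $u$,
$$Q(u)-u=u-F(u)+O\big((\log n/n)^{3/4}\big).$$

Insert this in the first-order Taylor expansion of $f(Q,Q')$, whose remainder is at most $C'(\delta+\delta')^\alpha$. This proves the claim for $f^*$. For $\bar f$, note also that the four group distribution functions average to the pooled one, up to $O(1/n)$. ∎

### B.5. Proof of Lemma 4

On level $j$, the map $\mathcal T$ is $y\mapsto y-\mathrm{pr}(y)$, where $\mathrm{pr}$ is the projection onto the ball of radius $\lambda_j$. Both $\mathrm{pr}$ and $\mathrm{id}-\mathrm{pr}$ are 1-Lipschitz. At the cost of the first two terms, we may therefore assume $H=0$ and $\|\Lambda_jN\|\le\lambda_j$ for all $j\le J$.

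The error on level $j$ is then $\mathrm{pr}(\Lambda_jN)-\mathrm{pr}(\Lambda_jF+\Lambda_jN)$. Its norm is at most $\min(2\lambda_j,\|\Lambda_jF\|)$. Use the first bound for $j\le k$ and the second for $j>k$. Add the orthogonal remainder $F-\Pi_JF$ to conclude. ∎

### B.6. Proofs of Theorem 1 and Corollary 1

Reversing all orders replaces $Y$ by $Y^\dagger$, and smoothing commutes with reflection. So $\hat w^\circ$ is obtained by smoothing
$$Y^\circ=\bar w+N[w]+\zeta .$$
Here $N[f]$ is the symmetrized average over $a$ of the sorting errors $P^a[f]'-P^a[f]$, and is linear in $f$. The term $\zeta$ is the symmetrized average of the sorted Bernoulli noise blocks $\zeta^a$.

**Edge noise.** Before orientation, order $a$ does not use the edges between $V_a$ and $V_{a+1}$. Given that order and all positions, the noise entries in this block are independent and centred, with variance at most $1/4$. The norm $\|\Pi_j\zeta^a\|$ is unchanged by reversal and transposition, so orientation does not affect it.

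Since $\dim\mathcal S_j=(2^j+1)^2$, this norm has conditional mean at most $2^j/m$. It is a convex $(1/m)$-Lipschitz function of the entries. By (A2) and convexity,
$$\mathbb E\big(\|\Lambda_j\zeta\|-2^j/m\big)_+^2\le m^{-2}. \tag{10}$$

**Sorting error.** Take any symmetric $f$ with $\|\nabla f\|\le M+1$ and $\|f\|_{C^\alpha}\le K$, where $1<\alpha\le2$. Below, $C'$ may depend on $K$ and $\alpha$, while $C$ does not.

By Lemmas 1, 2 and 3(b), with probability at least $1-C'n^{-2}$,
$$\|\Lambda_jN[f]\|\le C_12^j/n\quad\text{for all }j,$$
where $C_1$ depends only on $L_1,L_2$. Set $\lambda_*=C_1+8$, so that $\lambda_j\ge C_12^j/n+2^j/m$. By Lemmas 2 and 3(a),
$$\mathbb E\big[\|N[w-f]\|^2\mathbf 1_\Omega\big]\le C\|\nabla(w-f)\|^2/n .$$

**Combining the bounds.** Apply Lemma 4 with $F=\bar w$, $N=N[f]+\zeta$ and $H=N[w-f]$, and use (10). Clipping does not increase the distance to $\bar w$, and it bounds that distance by $1$ on the exceptional events. For every $k\le J$ we obtain
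$$\mathbb E\|\hat w^\circ-\bar w\|^2\le C\Big\{\frac{\|\nabla(w-f)\|^2}n+\mathbb E\|\bar w-\Pi_k\bar w\|^2+\frac{4^k+\log n}{n^2}\Big\}+\frac{C'}{n^2}.$$

Apply Lemma 3(a) to $w-f$ and Lemma 3(b) to $f$. For $\tilde w\in\{\bar w,w^*\}$,
$$\mathbb E\|\tilde w-w-\bar\Psi_f\|^2\le C\|\nabla(w-f)\|^2/n+C'\big(n^{-\alpha}+(\log n/n)^{3/2}\big).$$

The function $\Psi_f(x)$ is bounded. It is $(\alpha-1)$-Hölder on each dyadic square that misses the lines $u=x$ and $v=x$, and the remaining squares of side $2^{-k}$ have total area $O(2^{-k})$. By (A1) and independence,
$$\mathbb E\|\bar\Psi_f-\Pi_k\bar\Psi_f\|^2\le C'\big(2^{-k}+4^{-k(\alpha-1)}\big)/n .$$

The last three displays give
$$\begin{aligned}\mathbb E\|\hat w^\circ-w^*\|^2+\mathbb E\|\hat w^\circ-w-\bar\Psi_f\|^2\le{}&C\Big\{\frac{\|\nabla(w-f)\|^2}n+\|w-\Pi_kw\|^2+\frac{4^k}{n^2}\Big\}\\&+C'\Big\{\frac{2^{-k}+4^{-k(\alpha-1)}}n+n^{-\alpha}+\Big(\frac{\log n}n\Big)^{3/2}\Big\}.\end{aligned}\tag{11}$$

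**Part (a).** Take $f=0$, $\alpha=2$ and $k=J$, and use (A1).

**Part (b).** Fix $\epsilon\in(0,1)$ and a smooth symmetric $f$ with $\|\nabla(w-f)\|<\epsilon$. For large $n$ we have $\|\nabla(w_n-f)\|<\epsilon$, and (A1) gives
$$\|w_n-\Pi_kw_n\|\le C\epsilon2^{-k}+C'4^{-k}.$$
Apply (11) to $w_n$, with $\alpha=2$ and the largest $k$ such that $4^k\le\epsilon n$. The right side is at most $(C\epsilon+o(1))/n$. Also $\mathbb E\|\bar\Psi_w-\bar\Psi_f\|^2\le C\epsilon^2/n$ by Lemma 3(a).

Since $\epsilon$ is arbitrary and the estimator does not depend on it,
$$n\,\mathbb E\|\hat w^\circ-w_n^*\|^2\to0,\qquad n\,\mathbb E\|\hat w^\circ-w_n-\bar\Psi_w\|^2\to0 .$$
The element $\Psi_w(U_1)$ has the same covariance as $\mathbb G_w$. Hence $n\,\mathbb E\|\bar\Psi_w\|^2=\Sigma(w)$, and the central limit theorem gives the limit law.

**Part (c).** Take $f=w$ and the largest $k$ with $2^k\le n^{1/(\alpha+1)}$. By (A1), the first line of (11) is $O(n^{-2\alpha/(\alpha+1)})$. Apart from the logarithm, the terms of the second line decay with exponents
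$$\frac{\alpha+2}{\alpha+1},\qquad\frac{3\alpha-1}{\alpha+1},\qquad\alpha,\qquad\frac32 .$$
For $1<\alpha\le2$ each is at least $2\alpha/(\alpha+1)$, and the last is strictly larger.

The final assertion of the theorem follows from that of Lemma 1. ∎

**Corollary 1.** The $\hat p_{ij}$ are unchanged when all orders are reversed, so we use the true orientation. Let $T_a(u)$ be the position of the node of $V_a$ with estimated rank $\lceil mu\rceil$, and let $Q_a$ be the quantile function of $V_a$. On $\Omega$, (8) gives $\|T_a-Q_a\|^2\le C\sum_p\Delta_p^2$. With (A3), this yields $\mathbb E\|T_a-\mathrm{id}\|^2\le C/n$.

By Jensen's inequality, the loss is at most
$$2\|\hat w^\circ-w\|^2+CL^2\sum_a\|T_a-\mathrm{id}\|^2+C/n .$$
Now apply Theorem 1(a). ∎

### B.7. Proof of Theorem 2

**Removing the reflection.** Suppose a known $h_0$ has $\|h_0-h_0^\dagger\|\ge2\gamma$, and the target $h$ has $\|h-h_0\|\le\delta<\gamma$. Of $f$ and $f^\dagger$, let $f_1$ be the nearer to $h_0$ and $f_2$ the nearer to $h$.

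If they differ, then $\|f_2-h_0\|\ge\gamma$, so $\ell(f,h)\ge\gamma-\delta$. Moreover $\|f_1-h\|\le\ell(f,h)+2\delta$. In all cases, therefore,
$$\|f_1-h\|\le\frac{\gamma+\delta}{\gamma-\delta}\,\ell(f,h). \tag{12}$$

**Part (a).** The upper bound follows from Theorem 1(b) by a diagonal argument. For the lower bound we perturb the law of the positions, as Klopp, Tsybakov and Verzelen (2017) do for step graphons.

Let $\varphi_l(x)=\sqrt2\cos(\pi lx)$ and $\Phi_l(u)=\int_0^u\varphi_l$. For small $\theta\in\mathbb R^d$, let $Q_\theta$ be the quantile function of the density $p_\theta=1+\sum_{l\le d}\theta_l\varphi_l$. Put
$$w_\theta(u,v)=w(Q_\theta(u),Q_\theta(v)).$$
As $\theta\to0$, we have $Q_\theta\to\mathrm{id}$ in $C^1$, so $w_\theta\to w$ in $H^1$.

With $h=w(Q_\theta(u),\cdot)-w(Q_\theta(u'),\cdot)$, the squares of the two left sides in Condition 1 for $w_\theta$ are
$$\int h^2p_\theta\qquad\text{and}\qquad\Big(\int hp_\theta\Big)^2+\int\big(W(hp_\theta)\big)^2p_\theta .$$
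So the constants change by $O(|\theta|)$, and $w_\theta\in\mathcal N_\epsilon$ for small $\theta$.

Since $Q_\theta=\mathrm{id}-\sum_l\theta_l\Phi_l+O(|\theta|^2)$, we have in $L^2$
$$w_\theta=w+\sum_{l\le d}\theta_l\dot w_l+o(|\theta|),\qquad \dot w_l=-\Phi_l(u)\,\partial_1w-\Phi_l(v)\,\partial_2w .$$
For smooth functions this is Taylor's formula. It extends to $H^1$ by density, because $\|f(Q_\theta,Q_\theta)-f\|\le C_d|\theta|\,\|\nabla f\|$.

A graph from $w_\theta$ can be generated from an i.i.d. sample $X_i\sim p_\theta$, using the probabilities $w(X_i,X_j)$. These do not involve $\theta$. By Jensen's inequality, conditioning an estimator on $(X_i)$ does not increase its quadratic risk. The model $p_\theta$ is differentiable in quadratic mean, with identity information at $0$.

Suppose first that $w\ne w^\dagger$. Use (12) with $h_0=w$ on arbitrarily small neighbourhoods of $\theta=0$, and project onto the span of the $\dot w_l$. Then (A4) bounds the lower limit of the normalized minimax risk below by $\sum_{l\le d}\|\dot w_l\|^2$. Since $\dot w_l=\int\Psi_w(x)\varphi_l(x)\,dx$, Parseval's identity shows that this sum tends to $\Sigma(w)$ as $d\to\infty$.

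If $w=w^\dagger$, take $d=1$ and $\theta>0$, so that $w_\theta^\dagger=w_{-\theta}$. Equality $w_\theta=w_{-\theta}$ would make $w$ invariant under applying $\chi=Q_{-\theta}\circ Q_\theta^{-1}$ to both arguments. Since $\chi(x)>x$ on $(0,1)$, iteration and continuity would give $w\equiv w(1,1)$, contradicting Condition 1.

So the preceding case applies at $w_\theta$ and gives the lower bound $\Sigma(w_\theta)$ over $\mathcal N_\epsilon$. Let $\theta\to0$ and use the continuity of $\Sigma$ on $H^1$.

**Part (b).** Fix a smooth nonzero $\psi$ supported in $(0,1)$ with $\int\psi=0$. Let $k=\lceil n^{1/(\alpha+1)}\rceil$ and $\psi_p(u)=\psi(ku-p)$ for $0\le p<k$. For $\omega_{pq}\in\{0,1\}$ and a small constant $\epsilon'$, put
$$w_\omega=w_0+\epsilon'k^{-\alpha}\sum_{p<q}\omega_{pq}\big(\psi_p(u)\psi_q(v)+\psi_q(u)\psi_p(v)\big).$$
These graphons belong to the stated set and take values in $[1/8,7/8]$.

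With probability tending to one, $\sum_i\psi_p(U_i)^2\asymp n/k$ for all $p$, and $\|w_0^*-(w_0^*)^\dagger\|\ge c$. Condition on such positions. By (12) with $h_0=w_0^*$, we may replace $\ell$ by the $L^2$ distance at the cost of a constant factor.

Different coordinates of $\omega$ affect disjoint entries of $w_\omega^*$. Flipping one changes this matrix by a squared Frobenius norm of order
$$\epsilon'^2k^{-2\alpha}(n/k)^2\asymp\epsilon'^2 .$$
So neighbouring laws have divergence at most $C\epsilon'^2\le1/2$. By (A5), the conditional Bayes risk under the uniform prior is at least $c\epsilon'^2k^2/n^2$. Averaging over the positions gives the bound $c\,n^{-2\alpha/(\alpha+1)}$. ∎
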